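\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\EE}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\vps}{\boldsymbol{\varepsilon}}
\newcommand{\vb}{\boldsymbol{\beta}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\QED}{\hfill$\Box$}

\begin{document}

\begin{center}
{\bf\Large A Short Proof of the Joint Limit Law for Minima and Maxima\\[3pt]
of Complete and Incomplete Stationary Samples}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}: Hashorva and Weng found the joint limit law of the minima and maxima of a stationary sample and of its observed part. They assume that the marginal distribution is in a domain of attraction for both extremes, that Davis-type conditions $D$ and $D'$ hold, that observations go missing independently of the sequence, and that the observed proportion converges in probability. We give a short, self-contained proof of their theorem. It rests on one elementary inequality, which compares the sample with an independent one uniformly over all patterns of missing data. The proof needs the observed proportion to converge only in distribution.

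\medskip
\noindent{\bf Key words}: maxima; minima; incomplete sample; stationary sequence; Bonferroni inequalities.

\noindent{\bf AMS Classification}: Primary 60G70; Secondary 60G10.

\section{Introduction}

Consider a strictly stationary sequence $\{X_n,n\ge1\}$ whose terms have distribution function $F$. We assume throughout that for some levels $u_n(x)=a_nx+b_n$ and $v_n(y)=c_ny+d_n$, with $a_n,c_n>0$,
\begin{equation}\label{mda}
F^n(u_n(x))\to G(x),\qquad \overline F^{\,n}(v_n(y))\to\overline H(y),\qquad x,y\in\mathbb R,
\end{equation}
as $n\to\infty$. Here $G,H$ are non-degenerate distribution functions, $\overline F=1-F$ and $\overline H=1-H$. Davis \cite{Davis} gave weak dependence conditions under which $M_n=\max_{i\le n}X_i$ and $m_n=\min_{i\le n}X_i$ have the same joint limit law as for independent variables.

Suppose now that only part of the sample is seen. Let $\varepsilon_i$ be $1$ if $X_i$ is observed and $0$ if not, and put
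\[
S_n=\sum_{i=1}^n\varepsilon_i,\qquad
M_n(\vps)=\max\{X_i:i\le n,\ \varepsilon_i=1\},\qquad
m_n(\vps)=\min\{X_i:i\le n,\ \varepsilon_i=1\}.
\]
We set $\max\emptyset=-\infty$ and $\min\emptyset=\infty$, so that an empty sample satisfies every bound (see Remark b) in Section 2). For weakly dependent sequences, with indicators independent of the sequence, Mladenovi\'c and Piterbarg \cite{MP} determined the limit law of $(M_n(\vps),M_n)$ when $S_n/n$ converges in probability to a constant $\cP$. Krajka \cite{Krajka} allowed $\cP$ to be random, and Peng, Weng and Nadarajah \cite{PWN} included the minima for constant $\cP$. Hashorva and Weng \cite[Theorem 2.1]{HW} treated all four extremes with $\cP$ random. Their theorem is the subject of this note.

The proof in \cite{HW}, which builds on \cite{Krajka} and \cite{PWN}, cuts the sample into $k$ blocks and shows that all blocks contribute nearly the same factor. For this, the observed proportion in each block has to be close to $\cP$. The argument uses two factorization lemmas, a dyadic discretization of $\cP$, and estimates of the block proportions in the Ky Fan metric. The discretization recurs in later work on random fields \cite{ZT} and on random replacement \cite{LT}. In \cite{LT} dominated convergence takes the place of the Ky Fan metric, but the block proportions are still estimated one by one.

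Our observation is that the blocks need not contribute equal factors. We fix the pattern of missing data and compare each block with an independent sample \emph{having the same pattern}. The error has a bound that is free of the pattern, and the independent probabilities multiply exactly to a function of $S_n/n$. Hence no block proportion is estimated, nothing is discretized, and $\cP$ appears only in the last line of the proof.

The tools that remain are classical. Blocking combined with the Bonferroni inequalities is the standard way to use conditions $D$ and $D'$, see \cite[Chapter 3]{LLR} and \cite{Davis}. Conditioning on the pattern is already done in \cite{Krajka,HW}. Comparison with the product of the marginal probabilities, for levels that vary with the index, is H\"usler's approach to non-stationary extremes \cite{H83,H86}. Lemma \ref{lem} below is a two-sided, finite-sample form of that comparison, and we prove it in full. What we add is that its uniformity in the pattern settles the incomplete-sample problem at once.

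Section 2 contains the theorem, some remarks and an example. The proof is in Section 3.

\section{Main Result}

Fix real numbers $x_2<x_1$ and $y_2>y_1$, and write
\[
I_{n,r}=(v_n(y_r),u_n(x_r)],\qquad g_r=G(x_r)\overline H(y_r),\qquad r=1,2,
\]
so that $I_{n,2}\subset I_{n,1}$. For a non-random pattern $\vb\in\{0,1\}^n$ and a set $K\subset N_n=\{1,\ldots,n\}$ let
\[
Q_{n,\vb}(K)=\pk{X_i\in I_{n,1+\beta_i}\text{ for all }i\in K}.
\]
Thus the observed variables are confined to the smaller interval and the others to the larger one. In this notation the dependence conditions read as follows.

\medskip
\noindent{\bf Definition} (Condition $D$). There are positive integers $l_n=o(n)$ and numbers $\alpha_n\to0$ such that
\[
|Q_{n,\vb}(A\cup B)-Q_{n,\vb}(A)\,Q_{n,\vb}(B)|\le\alpha_n
\]
for all $n$, all $\vb\in\{0,1\}^n$ and all $A,B\subset N_n$ with $b-a\ge l_n$ whenever $a\in A$, $b\in B$.

\medskip
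\noindent{\bf Definition} (Condition $D'$). We have $\lim_{k\to\infty}\limsup_{n\to\infty}\Delta_{n,k}=0$, where
\[
\Delta_{n,k}=n\sum_{j=1}^{[n/k]}\pk{X_1\notin I_{n,2},\ X_{j+1}\notin I_{n,2}}.
\]

Both conditions follow from the hypotheses of \cite{HW}. Condition $D$ is the case of their condition $D(u_n(x_1),v_n(y_1),u_n(x_2),v_n(y_2))$ in which all four levels are finite; their sets $A_1,A_2$ and $B_1,B_2$ are the parts of $A$ and $B$ on which $\beta_i=1$ and $\beta_i=0$. Each term of $\Delta_{n,k}$ is at most the corresponding sum of four probabilities in their condition $D'(u_n(x_2),v_n(y_2))$.

\begin{theo}\label{main}
Assume that the strictly stationary sequence $\{X_n,n\ge1\}$ satisfies \eqref{mda} and conditions $D$ and $D'$ for the given $x_2<x_1$, $y_2>y_1$. Let the indicators $\{\varepsilon_n,n\ge1\}$ be independent of this sequence. If $S_n/n$ converges in distribution to a random variable $\cP$, then $g_1,g_2>0$ and
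\begin{align}
&\lim_{n\to\infty}\pk{v_n(y_2)<m_n(\vps),\ M_n(\vps)\le u_n(x_2),\ v_n(y_1)<m_n,\ M_n\le u_n(x_1)}\nonumber\\
&\qquad=\EE{\big(G(x_2)\overline H(y_2)\big)^{\cP}\big(G(x_1)\overline H(y_1)\big)^{1-\cP}}.\label{limit}
\end{align}
\end{theo}

\noindent{\bf Remarks}: a) Theorem 2.1 of \cite{HW} is the case where $S_n/n\to\cP$ in probability. Our proof also applies unchanged if a new vector of indicators is chosen for each $n$.

\smallskip
\noindent b) In \cite{HW} the maximum of an empty sample is the left endpoint of $F$, and the minimum is, analogously, the right endpoint. This gives the same event in \eqref{limit} as soon as $\pk{X_1\in I_{n,2}}>0$, which holds for large $n$ by \eqref{bounded} below. The first two constraints are written there as a chain, $v_n(y_2)<m_n(\vps)\le M_n(\vps)\le u_n(x_2)$. Its middle inequality is automatic if $S_n\ge1$, and is to be disregarded if $S_n=0$. Indeed, imposing it would lower the probability by $\pk{S_n=0}(g_1+o(1))$, by \eqref{uniform} with $\vb=\boldsymbol 0$. With that literal reading the formula therefore holds if and only if $\pk{S_n=0}\to0$, for instance when $\cP>0$ almost surely.

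\smallskip
\noindent c) With $I_{n,r}=(-\infty,u_n(x_r)]$ in both conditions and $g_r=G(x_r)$, the same proof gives the limit law of \cite{MP,Krajka} for the two maxima.

\medskip
\noindent{\bf Example}. Let $\{X_n,n\ge1\}$ be as in Theorem \ref{main}; Gaussian examples are discussed in \cite{HW}. Let $\{Z_n,n\ge1\}$ be an independent random walk with standard normal steps, and observe $X_i$ exactly when $Z_i>0$. Then $S_n/n$ converges in distribution to the arcsine law \cite{EK}, so the limit in \eqref{limit} equals
\[
\frac1\pi\int_0^1\frac{g_2^{\,z}\,g_1^{1-z}}{\sqrt{z(1-z)}}\,dz.
\]
This case is not covered by \cite{HW}. A limit of $S_n/n$ in probability would be an almost sure limit along a subsequence, hence constant by the Hewitt--Savage zero-one law.

\section{Further Results and Proofs}

Put $p_n=\pk{X_1\notin I_{n,2}}$, and let
\[
Q^*_{n,\vb}(K)=\prod_{i\in K}\pk{X_i\in I_{n,1+\beta_i}}
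\]
be the value that $Q_{n,\vb}(K)$ would take for independent variables.

\begin{lem}\label{lem}
If the stationary sequence $\{X_n,n\ge1\}$ satisfies condition $D$, then for all $n,k\ge1$ and all $\vb\in\{0,1\}^n$
\begin{equation}\label{compare}
|Q_{n,\vb}(N_n)-Q^*_{n,\vb}(N_n)|\le k(\alpha_n+l_np_n)+\Delta_{n,k}+\frac{(np_n)^2}{k}.
\end{equation}
\end{lem}

\noindent\textsc{Proof of Lemma} \ref{lem}.
Drop the subscripts of $Q$ and $Q^*$, and set $e(K)=|Q(K)-Q^*(K)|$. The event $E_i=\{X_i\notin I_{n,1+\beta_i}\}$ is contained in $\{X_i\notin I_{n,2}\}$, so it has probability at most $p_n$.

First, $e$ is nearly subadditive. Let $K,L\subset N_n$ be intervals with $K$ preceding $L$, and let $L'$ be what is left of $L$, possibly nothing, when its first $l_n$ points are deleted. By the union bound, both $Q(K\cup L')-Q(K\cup L)$ and $Q(K)Q(L')-Q(K)Q(L)$ lie in $[0,l_np_n]$. Condition $D$ for $K$ and $L'$ thus gives $|Q(K\cup L)-Q(K)Q(L)|\le\alpha_n+l_np_n$. Since $Q^*(K\cup L)=Q^*(K)Q^*(L)$ and all factors lie in $[0,1]$,
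\begin{equation}\label{subadd}
e(K\cup L)\le e(K)+e(L)+\alpha_n+l_np_n.
\end{equation}

Second, the Bonferroni inequalities say that
\begin{equation}\label{bonf}
0\le Q(K)-1+\sum_{i\in K}\pk{E_i}\le\sum_{i,j\in K,\ i<j}\pk{E_i\cap E_j}.
\end{equation}
Applied to independent events, they give the same for $Q^*(K)$, with $\pk{E_i}\pk{E_j}\le p_n^2$ in place of $\pk{E_i\cap E_j}$. Subtracting, we obtain
\begin{equation}\label{block}
e(K)\le\sum_{i,j\in K,\ i<j}\big(\pk{E_i\cap E_j}+p_n^2\big).
\end{equation}

Now cut $N_n$ into at most $k$ consecutive intervals, each with at most $[n/k]+1$ points. Two points $i<j$ of the same interval satisfy $j-i\le[n/k]$. By stationarity, the bounds \eqref{block} for these intervals therefore add up to at most $\Delta_{n,k}+n[n/k]p_n^2$. Joining the intervals one at a time by \eqref{subadd} proves \eqref{compare}. \QED

\bigskip
\noindent\textsc{Proof of Theorem} \ref{main}.
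By condition $D'$ we can fix $k\ge2$ such that $\Delta_{n,k}$ is bounded in $n$. Take $\vb=(1,\ldots,1)$ and $K=\{1,\ldots,t\}$ with $t=[n/k]+1$ in \eqref{bonf}. As $Q(K)\ge0$, we get $tp_n\le1+t\Delta_{n,k}/n$. Hence, for some constant $C$ and all $n$,
\begin{equation}\label{bounded}
np_n\le k+\Delta_{n,k}\le C.
\end{equation}
Letting $n\to\infty$ and then $k\to\infty$ in \eqref{compare}, we see that $Q_{n,\vb}(N_n)-Q^*_{n,\vb}(N_n)\to0$ uniformly in $\vb$.

The independent probability is explicit. With $g_{n,r}=\pk{X_1\in I_{n,r}}^n$ and $\bar\beta=(\beta_1+\cdots+\beta_n)/n$,
\[
Q^*_{n,\vb}(N_n)=g_{n,2}^{\,\bar\beta}\,g_{n,1}^{1-\bar\beta}.
\]
For $n>C$ both intervals $I_{n,r}$ are non-empty, and
\[
\pk{X_1\in I_{n,r}}=F(u_n(x_r))\,\overline F(v_n(y_r))-\overline F(u_n(x_r))\,F(v_n(y_r)).
\]
The last product is at most $p_n^2$, so omitting it changes the $n$th power by at most $np_n^2\to0$. Thus \eqref{mda} gives $g_{n,r}\to g_r$, and \eqref{bounded} gives $g_r\ge\exp(-C)>0$. It follows that $g_{n,2}^{\,z}g_{n,1}^{1-z}$ converges uniformly on $[0,1]$ to the continuous function $f(z)=g_2^{\,z}g_1^{1-z}$. Therefore
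\begin{equation}\label{uniform}
\max_{\vb\in\{0,1\}^n}\big|Q_{n,\vb}(N_n)-f(\bar\beta)\big|\to0,\qquad n\to\infty.
\end{equation}

Finally, since $I_{n,2}\subset I_{n,1}$, the event in \eqref{limit} is $\{X_i\in I_{n,1+\varepsilon_i}\text{ for all }i\le n\}$. The indicators are independent of the $X_i$, so by \eqref{uniform} its probability is
\[
\sum_{\vb\in\{0,1\}^n}\pk{(\varepsilon_1,\ldots,\varepsilon_n)=\vb}\,Q_{n,\vb}(N_n)=\EE{f(S_n/n)}+o(1).
\]
This tends to $\EE{f(\cP)}$ because $f$ is continuous on $[0,1]$. \QED

\end{document}
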